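# On Generic Nonterminating Stochastic Games with Private Signals

Claude

*Autonomous unpublished manuscript*

Two players with opposed interests control a state that neither of them sees. At each step a finite table of probabilities, the kernel, draws the next state and a private signal for each player. Mertens conjectured that the value per step of every such game converges as the horizon grows. Ziliotto showed that it need not.

We prove that the conjecture holds for almost every kernel when the players' alphabets are suitably unequal. If the moves are announced, or if they are concealed and the players have equally many, it is enough that the two signal sets differ in size; the number of states is arbitrary. Further sufficient conditions on the sizes are given for concealed moves. Under any of these conditions, every kernel outside an algebraic hypersurface gives a game with a uniform value, whatever the rewards. This value does not depend on the initial information and can be computed to any accuracy. The case of equal alphabets and many states remains open.

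## 1. Introduction

In 1966, Hoffman and Karp [10] showed that a nonterminating stochastic game with irreducible transitions has a value independent of the initial state, and gave an iteration for computing it. Almost every table of transition probabilities is irreducible, so their theorem disposes of the generic finite game. The exceptional games were settled later by Mertens and Neyman [15].

In those games the players see the state. In the general model of Mertens, Sorin and Zamir [16], they do not. There are finite sets $K$ of states, $I$ and $J$ of moves, and $C$ and $D$ of signals. If the state is $k$ and the moves are $i$ and $j$, the second player pays the first $r(k,i,j)$. Then, with probability

$$q(k',c,d\mid k,i,j),$$

the next state is $k'$, the first player is told $c$, and the second is told $d$. We call $q$ the *kernel*. A player remembers his own moves and signals, and is told neither the state nor the reward. We treat two conventions: the moves may be *announced* after each step, or they may be *concealed*.

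Mertens [14] conjectured that the value per step of the $n$-step game always converges, and that a player who is better informed than his opponent can guarantee the limit. Ziliotto [21] disproved both conjectures. A uniform value, which both players can guarantee, had long been known not to exist in general [4].

The known existence theorems restrict who knows what, or who controls the state. Renault [17] and Gensbittel, Oliu-Barton and Venel [8] assume a better informed controller. Gensbittel and Renault [9] assume independent, uncontrolled chains. Closest to our subject are Yamamoto [20] and Chatterjee, Lurie, Saona and Ziliotto [7], who use recurrence conditions to remove the influence of the initial belief; the latter obtain a uniform value and approximate it. Both papers assume public moves and public signals, so that a common belief can serve as the state. When each player receives a signal of his own, hypotheses of these kinds confine $q$ to a set of measure zero.

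We ask whether the generic theorem of Hoffman and Karp survives the passage to private signals. Our main result, Theorem 2, is that it does under any one of the following conditions, in which the players may be interchanged.

**(A)** The moves are announced, and either $|D|>|C|$ or $|D|\ge |K|$.

**(B)** The moves are concealed, $|D|\ge2$, and at least one of the following holds:

1. $|J|\ge|I|$ and $|D|>|C|$;
2. $|J||D|\ge |I|(|C|+2)$;
3. $|J||D|>|I||C|$ and $|K|\ge(|J||D|)^7$.

For example, if moves are announced and the players have two and three signals, then almost every game has a uniform value, however many states and moves there are. The conditions do not cover all games. In particular, we do not settle the case of equal alphabets and a large state set.

The proof rests on the following observation. For a generic kernel, the player with the larger alphabets can measure the average reward by experiment, although he never sees a reward. Experiments ordinarily disturb the opponent and so change the quantity being measured. But they can be made often enough to give a consistent estimate, and rarely enough that no event of probability one is affected. This turns out to force a value.

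Several ingredients have precedents. Lemma 2 is in the line of the results on easy initial states in [19] and [18]. The comparison of measures in §3 follows Kakutani [11] and is related to merging of opinions [6] and to the square-root law of covert communication [5]. Estimation from rare, reweighted trials is standard in bandit problems [2]. Our rank condition resembles the multistep observability of [12], except that the unknown includes the opponent's private history as well as the state. Proving generic identifiability from a single algebraic example is a familiar method [1]; the example needed here is built in the Appendix.

## 2. Bounds from Games of Finite Length

We assume without loss that $0\le r\le1$, and write $r_t$ for the reward at step $t$. Before play, the initial state and a private initial signal for each player are drawn from a finitely supported distribution $\pi$. A pure strategy assigns a move to every finite sequence of observations, and a mixed strategy is a probability distribution over pure strategies. By perfect recall, mixed strategies and behavior strategies are interchangeable [3].

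A number $g$ is the *uniform value* if, for every $\epsilon>0$, there are an integer $n_0$ and a strategy for each player with the following property. For all $n\ge n_0$, the first player's strategy makes the expected average of $r_1,\dots,r_n$ at least $g-\epsilon$ against every reply, and the second player's makes it at most $g+\epsilon$ against every reply. When a uniform value exists, both conjectures of Mertens hold for the game.

To remove the dependence on $\pi$, we let one player choose the start. An *opening* is a probability distribution over pairs consisting of a state and a pure strategy. The player who opens draws such a pair in secret. Play begins in that state, he follows that strategy, and his opponent receives no initial signal.

Let $g_n^+$ be the value per step of the $n$-step game opened by the first player, and $g_n^-$ that of the $n$-step game opened by the second. Both are values of finite matrix games. Put

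$$g^+=\inf_n g_n^+,\qquad g^-=\sup_n g_n^- .$$

The first lemma is standard.

**Lemma 1.** *For every $n$, the players have strategies that guarantee, for all $\pi$ and all $N$, an expected average over $N$ steps of at least $g_n^--n/N$ and at most $g_n^++n/N$, respectively. Moreover $g_n^\pm\to g^\pm$ and $g^-\le g^+$. If $g^-=g^+$, this number is the uniform value for every $\pi$.*

*Proof.* Let the second player use his optimal strategy for the game defining $g_n^+$ in consecutive blocks of $n$ steps. In each block he randomizes afresh and ignores his earlier observations. Fix a pure strategy of the first player and condition on the whole play before a block. The state and the first player's continuation are then fixed, so the expected total reward in the block is at most $ng_n^+$. This gives the upper guarantee, and the lower one is symmetric. It follows that $g^-\le g^+$.

The same argument with two blocks of different lengths shows that $ng_n^+$ is subadditive and $ng_n^-$ superadditive. Hence the sequences converge. The last assertion is now immediate. ∎

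By a *stopping time* of a player we mean a step $\theta\ge1$ after which he elects to stop, on the basis of his observations and his private randomization. The next lemma says that there is a single opening that secures $g^+$ even if the opponent may leave whenever he likes.

**Lemma 2.** *The first player has an opening such that*

$$E\sum_{t=1}^{\theta}(r_t-g^+)\ge0 \tag{1}$$

*for every strategy and every bounded stopping time $\theta$ of the second player. Likewise, the second player has an opening such that*

$$E\sum_{t=1}^{\theta}(r_t-g^-)\le0 \tag{2}$$

*for every strategy and every bounded stopping time $\theta$ of the first player.*

*Proof.* Fix $N$. Consider the finite game in which the first player opens, the second chooses a strategy and a stopping time $\theta\le N$, and the payoff is the left side of (1). Suppose its value is $-\eta<0$.

Let the second player use his optimal strategy for this game in successive rounds, starting afresh after each stop. Given the past, each round contributes at most $-\eta$ in expectation to $\sum(r_t-g^+)$. At least $n/N$ rounds begin within the first $n$ steps, and the last of them overruns by fewer than $N$ steps. Therefore

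$$n(g_n^+-g^+)\le-\eta n/N+N.$$

This is negative for large $n$, contrary to the definition of $g^+$.

So for each $N$ some opening satisfies (1) for all $\theta\le N$. The pure strategies form a compact metrizable space in the product topology, and hence the openings form a compact space in the weak topology. The sets of openings just found are nonempty, closed and decreasing in $N$. Any point of their intersection satisfies (1). The proof of (2) is symmetric. ∎

## 3. Optimal Strategies for Generic Games

Consider a stretch of $m$ steps. We sort its initial state, its moves and all its signals except $c_m$ into three lists $z,w,y$. If the moves are concealed, $z$ is empty and

$$w=(k_1,i_1,c_1,\dots,i_{m-1},c_{m-1},i_m),\qquad y=(j_1,d_1,\dots,j_m,d_m).$$

If they are announced,

$$z=(i_1,j_1,\dots,i_m,j_m),\qquad w=(k_1,c_1,\dots,c_{m-1}),\qquad y=(d_1,\dots,d_m).$$

In either case the second player observes $z$ and $y$ but not $w$. Define the matrix $H_z$ by

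$$H_z(w,y)=\sum_{k_2,\dots,k_{m+1}}\ \sum_{c_m}\ \prod_{t=1}^m q(k_{t+1},c_t,d_t\mid k_t,i_t,j_t).$$

*Rank Property.* For some $m$ and every $z$, the rows of $H_z$ are linearly independent.

This property involves only the kernel. To exploit it, the second player must sometimes depart from his strategy. Let $\tau$ be one of his pure $m$-step strategies. He *probes with* $\tau$ as follows.

- He draws $m$ false signals, independently and uniformly from $D$, and supplies them to $\tau$ in place of the true ones. The moves that $\tau$ then prescribes are called *nominal*.
- If moves are announced, he plays the nominal moves. If they are concealed, he plays independent, uniformly drawn moves.
- He notes the true signals.

Let $R(k,\sigma,\tau)$ be the expected total reward in $m$ steps from state $k$ when the pure strategies $\sigma$ and $\tau$ are played in the ordinary way.

**Lemma 3.** *Assume the Rank Property. For each $\tau$ there is a function $f_\tau(z,y)$ such that, for every initial state $k$ and every pure strategy $\sigma$ of the first player, the expectation of $f_\tau$ in a probe with $\tau$ is $R(k,\sigma,\tau)$.*

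*Proof.* Put $\chi(z,w)=1$ if the initial state in $w$ is $k$ and the first player's moves listed in $z,w$ are those that $\sigma$ prescribes after the observations listed there. Otherwise put $\chi(z,w)=0$.

In ordinary play, the probability of a complete history is the product of $\chi(z,w)$, the indicator that the second player's moves obey $\tau$, and $m$ entries of $q$. Multiplying by the total reward and summing over all variables other than $z,w$ gives

$$R(k,\sigma,\tau)=\sum_{z,w}\chi(z,w)\rho(z,w),$$

where $\rho$ depends on $\tau$ but not on $k$ or $\sigma$.

In a probe, the probability of observing $(z,y)$ is

$$\lambda(z)\sum_w\chi(z,w)H_z(w,y).$$

Here $\lambda(z)=|J|^{-m}$ if moves are concealed. If they are announced, $\lambda(z)$ is the probability that the false signals lead $\tau$ to make the second player's moves in $z$, when it is shown the first player's moves in $z$.

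If $\lambda(z)=0$, no signals lead $\tau$ to produce $z$. Then $\rho(z,\cdot)=0$, and we put $f_\tau(z,\cdot)=0$. If $\lambda(z)>0$, the Rank Property allows us to solve

$$\lambda(z)\sum_yH_z(w,y)f_\tau(z,y)=\rho(z,w)\quad\text{for all }w.$$

Multiplying by $\chi(z,w)$ and summing proves the lemma. ∎

**Theorem 1.** *Suppose that all entries of $q$ are positive and that $q$ has the Rank Property. Then $g^+=g^-$ for every reward function.*

*Proof.* Let $\delta$ be the least entry of $q$. Draw $(k_1,\sigma)$ from the first player's opening in Lemma 2, and independently draw $(k^*,\tau)$ from the second player's. Fix a move $j_0\in J$. Divide the steps $2,3,\dots$ into blocks of length $m$, numbered $\ell=1,2,\dots$, and put

$$n_\ell=1+\ell m,\qquad \epsilon_\ell=\ell^{-2/3}.$$

We compare two experiments. In both, play begins in $k_1$, the first player follows $\sigma$, and the second plays $j_0$ at step 1.

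*Experiment P.* At step 1 the kernel is overridden: the next state is set equal to $k^*$, and the signals are drawn uniformly from $C\times D$. From step 2 onward the kernel operates normally, and the second player follows $\tau$ as if play began there.

*Experiment Q.* The kernel is never overridden. The second player again starts $\tau$ at step 2. With probability $\epsilon_\ell$, independently of the past, he spends block $\ell$ probing with the current continuation of $\tau$. After a probe, $\tau$ proceeds as though the false signals had been received and the nominal moves played.

Let $\bar d_t$ be the false signal during a probe and the true signal at other times. The *record* of either experiment consists of $(k_1,\sigma,k^*,\tau)$ and the sequence $(k_{t+1},c_t,\bar d_t)_{t\ge1}$. It determines the first player's moves $i_t$ and the nominal moves $\bar j_t$, which outside probes are the actual moves. Put

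$$A_\ell=\frac1{n_\ell}\sum_{t\le n_\ell}r_t,\qquad \bar A_\ell=\frac1{n_\ell}\sum_{t\le n_\ell}r(k_t,i_t,\bar j_t).$$

Thus $\bar A_\ell$ is a function of the record. Under $P$ it equals $A_\ell$. Under $Q$ the two differ only through probes, and so

$$E_Q(A_\ell-\bar A_\ell)^2\le E_Q|A_\ell-\bar A_\ell|\le\frac1\ell\sum_{b\le\ell}\epsilon_b\longrightarrow0. \tag{3}$$

**(a) The reward under $P$.** The first player's continuation after step 1 is independent of $(k^*,\tau)$. From step 2 onward, therefore, $P$ is a play opened by the second player. By (2),

$$E_P\bar A_\ell\le g^-+1/n_\ell. \tag{4}$$

**(b) The record under $P$ has a density with respect to $Q$.** The quadruple $(k_1,\sigma,k^*,\tau)$ has the same law in both experiments. Conditional on it, let $Z_\ell$ be the ratio of the $P$-probability to the $Q$-probability of the record through step $n_\ell$, where $n_0=1$. Then $Z_0\le1/\delta$.

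Given the record before block $\ell$, the part of the record in that block has some distribution $p$ under $P$. Under $Q$ it has distribution $\hat p=(1-\epsilon_\ell)p+\epsilon_\ell p'$, where $p'$ is its distribution in a probe. At each step, whether or not it belongs to a probe, every triple $(k',c,\bar d)$ has conditional probability at least $\delta$. Hence $\hat p\ge\delta^m$ everywhere, and

$$\sum\frac{p^2}{\hat p}=1+\sum\frac{(p-\hat p)^2}{\hat p}\le1+2\delta^{-m}\epsilon_\ell^2 .$$

It follows that

$$E_QZ_\ell^2\le(1+2\delta^{-m}\epsilon_\ell^2)\,E_QZ_{\ell-1}^2 .$$

Since $\sum\epsilon_\ell^2<\infty$, the martingale $Z_\ell$ is bounded in $L^2(Q)$. Its limit $Z\in L^2(Q)$ satisfies

$$Z\ge0,\qquad E_QZ=1,\qquad E_P\bar A_\ell=E_Q(Z\bar A_\ell). \tag{5}$$

**(c) Under $Q$ the second player can estimate the average reward.** Let $\mathcal F_t$ be the $\sigma$-field generated by all his private randomizations and his observations through step $t$. Let $\mathcal F_\infty$ be generated by all the $\mathcal F_t$.

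Let $\tau_\ell$ be the $m$-step continuation of $\tau$ at the start of block $\ell$; he knows it. Put

$$X_\ell=f_{\tau_\ell}(z,y)/\epsilon_\ell$$

if block $\ell$ is a probe with observations $(z,y)$, and $X_\ell=0$ otherwise. Then $X_\ell$ is $\mathcal F_\infty$-measurable. There are only finitely many functions $f_\tau$, so $E_QX_\ell^2=O(1/\epsilon_\ell)$.

Let $Y_\ell$ be the actual total reward in block $\ell$. Condition on $(k_1,\sigma,k^*,\tau)$ and everything that has happened before the block. This fixes the current state $k$, the continuation $\sigma_\ell$ of $\sigma$, and $\tau_\ell$. By Lemma 3, the conditional mean of $X_\ell$ is $R(k,\sigma_\ell,\tau_\ell)$. The conditional mean of $Y_\ell$ differs from this by at most $m\epsilon_\ell$.

Thus $X_\ell-Y_\ell$ is the sum of a martingale difference of variance $O(\ell^{2/3})$ and a term of size at most $m\epsilon_\ell$. Consequently

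$$\Big\|A_\ell-\frac1{n_\ell}\sum_{b\le\ell}X_b\Big\|_{L^2(Q)}=O(\ell^{-1/6}). \tag{6}$$

**(d) Conclusion.** The sequence $A_\ell$ is bounded, so a subsequence converges weakly in $L^2(Q)$ to some $W$. The $\mathcal F_\infty$-measurable functions form a closed, and hence weakly closed, subspace. By (6), $W$ belongs to it.

Experiment $Q$ is a legitimate play opened by the first player, so (1) applies. Given $F\in\mathcal F_N$ and $n_\ell>N$, take $\theta=n_\ell$ on $F$ and $\theta=N$ elsewhere. We obtain

$$E_Q\big[1_F(A_\ell-g^+)\big]\ge-N/n_\ell,$$

and in the limit $E_Q[1_F(W-g^+)]\ge0$. By the monotone class theorem this inequality extends to all $F\in\mathcal F_\infty$. As $W$ is $\mathcal F_\infty$-measurable, we conclude that

$$W\ge g^+\quad Q\text{-almost surely}.$$

By (3), $\bar A_\ell$ converges weakly to $W$ along the same subsequence. Now (4) and (5) give

$$g^-\ge\lim E_P\bar A_\ell=\lim E_Q(Z\bar A_\ell)=E_Q(ZW)\ge g^+ .$$

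The reverse inequality is in Lemma 1. ∎

It remains to decide how common the Rank Property is. Let $\Omega$ be the affine space of real arrays $q$, possibly with negative entries, such that

$$\sum_{k',c,d}q(k',c,d\mid k,i,j)=1\quad\text{for all }k,i,j.$$

The kernels form a polytope of full dimension in $\Omega$. The matrices $H_z$ and the Rank Property make sense throughout $\Omega$.

**Theorem 2.** *Suppose that (A) or (B) holds, possibly after interchanging the players. There is a polynomial $\Delta$, not identically zero on $\Omega$, with the following property. If $q$ is a kernel with $\Delta(q)\ne0$, then for every reward function and every $\pi$ the game has a uniform value, and this value does not depend on $\pi$. In particular, the conclusion holds on an open dense set of kernels of full Lebesgue measure.*

*Proof.* Interchanging the players and replacing $r$ by $1-r$ if necessary, we may assume (A) or (B) as written. We first find one point of $\Omega$ with the Rank Property, using Lemma 4 of the Appendix. Put

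$$\alpha=|I||C|,\qquad\beta=|J||D|,\qquad h=\big\lfloor |J|(|D|-1)/|I|\big\rfloor .$$

Suppose the moves are concealed.

- Under (B1), $h\ge|C|$ and $\beta-\alpha\ge|I|$, so $h(\beta-\alpha)\ge\alpha$.
- Under (B2), $\beta-\alpha\ge2|I|$. Since $|D|\ge2$, we have $h>\beta/(2|I|)-1\ge\alpha/(2|I|)$. Again $h(\beta-\alpha)\ge\alpha$.
- Condition (B3) is case (c) of Lemma 4.

In each case Lemma 4 supplies the required point.

Suppose the moves are announced. Apply Lemma 4 with one move for each player. Its case (b) holds if $|D|>|C|$, and its case (a) holds if $|D|\ge|K|$. Use the resulting array for every pair $(i,j)$. Then every $H_z$ equals the matrix supplied by the lemma.

Now fix the point and the length $m$ so obtained. For each $z$, choose a maximal minor of $H_z$ that does not vanish at this point. These minors are nonzero polynomials on $\Omega$. Let $\Delta$ be their product, multiplied by the product of all the entries of $q$. A kernel with $\Delta(q)\ne0$ is positive and has the Rank Property, so Theorem 1 and Lemma 1 apply. Finally, the zero set of a nonzero polynomial is closed, nowhere dense and null. ∎

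**Corollary.** *Under the hypotheses of Theorem 2, let $q_0$ be any kernel, and let $q_1$ be a kernel with $\Delta(q_1)\ne0$. For all but finitely many $\epsilon\in(0,1]$, the game with kernel $(1-\epsilon)q_0+\epsilon q_1$ has a uniform value for every reward function.*

*Proof.* On this segment $\Delta$ is a polynomial in $\epsilon$ that does not vanish at $\epsilon=1$. ∎

Every finite game can be made to satisfy (A) or (B1) by giving one player additional signals that are never sent. If moves are announced, one such signal is enough. The Corollary therefore shows that every counterexample to the conjectures of Mertens is destroyed by arbitrarily small generic noise on these enlarged alphabets. Applied to the example in [21], the same enlargement shows that the exceptional set in Theorem 2 cannot be omitted.

## 4. An Algorithm for the Solution of Generic Games

Without restrictions on the kernel, the long-run value cannot be approximated by any algorithm, even when one player is a dummy [13]. For the games of Theorem 1, including those of Theorem 2, the following procedure suffices. It takes rational data and a tolerance $\epsilon>0$.

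(a) Put $n=1$.

(b) Solve by linear programming the two matrix games that define $g_n^-$ and $g_n^+$.

(c) If $g_n^+-g_n^-\le\epsilon$, stop. Return these two numbers and the two block strategies of Lemma 1. Otherwise increase $n$ by one and return to (b).

**Theorem 3.** *If $q$ is positive and has the Rank Property, the procedure stops, and the uniform value $g$ lies in the interval returned. As the horizon grows, the strategies returned guarantee $g$ to within $\epsilon$. They guarantee $g$ to within $2\epsilon$ in every game on the same sets whose kernel and rewards are sufficiently close to the given ones.*

*Proof.* By Theorem 1 and Lemma 1, both $g_n^-$ and $g_n^+$ tend to $g$, and $g_n^-\le g\le g_n^+$. This proves termination, and Lemma 1 gives the guarantees. For fixed $n$, the expected reward in a block is continuous in $(q,r)$, uniformly over the initial state and the finitely many pure strategies. Hence the guarantees per block change by less than $\epsilon$ under a small enough change of the data. ∎

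The last assertion, whose proof applies equally to real data, shows that the value is continuous on the generic set. The strategies returned do not probe, and they forget their observations every $n$ steps; probing is needed only in the proof. We obtain no bound on the $n$ at which the procedure stops.

The restriction on the alphabets is a real limit of our method. With announced moves, $H_z$ has $|K||C|^{m-1}$ rows and $|D|^m$ columns. If $|C|=|D|<|K|$, the Rank Property therefore fails for both players and every $m$. Condition (A) thus describes exactly the sizes at which the property can hold for one of the players. We do not know whether almost every game has a uniform value in the remaining case, or in all the cases of concealed moves left out by (B).

## Appendix: On the Rank of $H$

In this Appendix the moves are concealed, and we write $H$ for $H_z$. The numbers $\alpha,\beta,h$ are as in the proof of Theorem 2.

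**Lemma 4.** *Some point of $\Omega$ has the Rank Property if any one of the following holds:*

(a) $|K||I|\le|J|(|D|-1)+1$;

(b) $h(\beta-\alpha)\ge\alpha$;

(c) $|D|\ge2$, $\beta>\alpha$ and $|K|\ge\beta^7$.

*Proof.* Call the elements of $I\times C$ *letters* and number them $a=0,\dots,\alpha-1$. Number the elements of $J\times D$ as $b=0,\dots,\beta-1$. For $a=(i,c)$ and $b=(j,d)$, let $Q_{ab}$ be the matrix with entries

$$Q_{ab}(k,k')=q(k',c,d\mid k,i,j).$$

It acts on $\mathbb R^K$. Writing $\mathbf 1$ for the vector of ones, the equations of $\Omega$ become

$$\sum_{c,d}Q_{(i,c),(j,d)}\mathbf 1=\mathbf 1\quad\text{for all }i,j. \tag{7}$$

A *word of length $m$* is a string $u=a_1\cdots a_{m-1}i$ of $m-1$ letters followed by a move $i\in I$. The rows of $H$ are indexed by pairs consisting of a state and a word. Let $V_m$ be the space of functions of such pairs. For $v\in\mathbb R^K$, let $v[u]\in V_m$ be the function equal to $v$ at the word $u$ and zero at the other words.

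Let $T_m\subseteq V_m$ be the column space of $H$. We must arrange that $T_m=V_m$ for some $m$. By the definition of $H$, the space $T_1$ is spanned by the vectors

$$\sum_i\Big(\sum_cQ_{(i,c),b}\mathbf 1\Big)[i],\qquad 0\le b<\beta, \tag{8}$$

and

$$T_{m+1}=\sum_bQ_bT_m,\qquad\text{where}\quad Q_b(v[u])=\sum_a(Q_{ab}v)[au]. \tag{9}$$

Choose a basis $e_0,\dots,e_{|K|-1}$ of $\mathbb R^K$ whose last member is $\mathbf 1$. Equation (7) constrains only the images of $\mathbf 1$, so we may prescribe $Q_{ab}e_x$ freely for $x<|K|-1$.

Fix a signal $d_0$. We may also prescribe the vectors (8) freely for all $b=(j,d)$ with $d\ne d_0$, and then use $d_0$ to satisfy (7). Thus $T_1$ can be made to contain any $|J|(|D|-1)$ given elements of $V_1$. By (7), it also contains the nonzero element $\sum_i\mathbf 1[i]$. Since $\dim V_1=|K||I|$, this proves case (a).

For the other cases we use a change of radix. Given $L\le|K|-1$, prescribe for each $x<L$

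$$Q_b(e_x[u])=e_{x'}[au],\qquad\text{where}\quad x\beta+b=x'\alpha+a,\quad0\le a<\alpha. \tag{10}$$

The right side is taken to be zero if $x'\ge|K|$.

Say that $T_m$ *covers* $n$ if it contains $e_x[u]$ for all $x<n$ and all words $u$ of length $m$. Suppose $T_m$ covers $n\le L$. If $x'<\lfloor n\beta/\alpha\rfloor$, then for every letter $a$ the number $x'\alpha+a$ has the form $x\beta+b$ with $x<n$. By (9) and (10), $T_{m+1}$ therefore covers

$$\min\big(|K|,\lfloor n\beta/\alpha\rfloor\big).$$

Moreover, $\lfloor n\beta/\alpha\rfloor\ge n+1$ whenever $n(\beta-\alpha)\ge\alpha$. Iterating, we obtain:

$$\begin{gathered}\text{if }L\beta\ge|K|\alpha\text{ and some }T_m\text{ covers an }n\text{ with }n(\beta-\alpha)\ge\alpha,\\ \text{then }T_{m'}=V_{m'}\text{ for some }m'.\end{gathered} \tag{11}$$

Indeed, the number covered increases until it reaches $L$, and one further step covers $|K|$.

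In case (b) we may assume $|K|>h$, since otherwise (a) applies. Make $T_1$ contain the $h|I|\le|J|(|D|-1)$ elements $e_x[i]$ with $x<h$, so that it covers $h$. Take $L=|K|-1\ge h$. Then $L(\beta-\alpha)\ge\alpha$, which is the same as $L\beta\ge|K|\alpha$. Now (11) applies.

In case (c), $T_1$ may be too small to start this growth, and we set aside some basis vectors to start it. Let $\Gamma$ be the set of words of length 2, so that $|\Gamma|\le\alpha^2$. Put

$$M=\alpha|\Gamma|,\qquad N=\beta M,\qquad G=1+|I|+N|\Gamma|.$$

Then $G\le1+\alpha+\beta\alpha^5\le\beta^6$. Take $L=|K|-G$. Since $|K|\ge G\beta$ and $\beta-\alpha\ge1$, we have $L\beta\ge|K|\alpha$.

Rule (10) governs the first $L$ basis vectors. Apart from $\mathbf 1$, name the remaining ones $v_i$ for $i\in I$, and $v_{x,\gamma}$ for $0\le x<N$ and $\gamma\in\Gamma$. We make three further prescriptions.

First, make $T_1$ contain $\sum_iv_i[i]$, which is possible because $|D|\ge2$. Prescribe

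$$Q_b(v_i[u])=\sum_av_{b,ai}[au],$$

where $ai$ denotes a word of $\Gamma$. Then $T_2$ contains $\sum_\gamma v_{x,\gamma}[\gamma]$ for every $x<\beta$.

Second, for $x<N-M$, prescribe

$$Q_b(v_{x,\gamma}[u])=v_{x',\gamma}[au],\qquad x\beta+b=x'\alpha+a,$$

with zero on the right if $x'\ge N$. This is rule (10) acting on the index $x$ alone. We have $(N-M)\beta\ge N\alpha$ and $\beta(\beta-\alpha)\ge\alpha$. The argument for (11), with $N$ and $N-M$ in place of $|K|$ and $L$, therefore gives an $m$ such that $T_m$ contains

$$\sum_\gamma v_{x,\gamma}[s\gamma] \tag{12}$$

for every $x<N$ and every string $s$ of $m-2$ letters.

Third, there are $M\beta\ge\alpha^2|\Gamma|$ pairs $(x,b)$ with $N-M\le x<N$, on which nothing has yet been prescribed. Assign a different such pair to each triple $(x',a,\gamma)$ with $x'<\alpha$, and for that pair prescribe

$$Q_b(v_{x,\gamma}[u])=e_{x'}[au],\qquad Q_b(v_{x,\gamma'}[u])=0\quad(\gamma'\ne\gamma).$$

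This $Q_b$ carries (12) to $e_{x'}[as\gamma]$. Every word of length $m+1$ has the form $as\gamma$, so $T_{m+1}$ covers $\alpha$. Since $\alpha(\beta-\alpha)\ge\alpha$, statement (11) completes the proof. ∎
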